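# The Price of a Second Representative: Near-Optimal Fair Consensus Clustering in Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

*Fair consensus clustering* summarizes $m$ clusterings of $n$ points by $k$ fair representative clusterings. Chakraborty, Chatterjee, Das and Nguyen [AAMAS'26] gave one-pass constant-factor algorithms whose memory, for fixed $k$, is close to the size of the output. At that accuracy, two representatives cost about as much as one. We ask whether this remains true for near-optimal solutions.

It does not. For every $k\ge2$ and $n\ge\mathrm{poly}(k/\varepsilon)$, we show that the one-pass space complexity of a $(1+\varepsilon)$-approximation is $\widetilde\Theta(kn/\varepsilon^2)$ bits, whereas for $k=1$ it is $\widetilde\Theta(n/\varepsilon)$. The lower bound for $k\ge 2$ applies to any algorithm that merely outputs the representatives. It holds with or without proportional fairness, and down to exponentially small $\varepsilon$. The algorithms work for every fairness constraint, even one revealed after the stream. Their updates take polynomial time, and their final optimization is exhaustive.

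## 1 Introduction

When several agents cluster the same population, one often needs a few clusterings that represent them all. Consensus clustering selects these representatives by minimizing pairwise disagreements with the inputs. Its fair variant [CCDNN25] also requires each output cluster to respect a constraint, such as proportional representation of protected groups [CKLV17].

Chakraborty, Chatterjee, Das and Nguyen [CCDN26] brought this problem to the streaming model. Given a $\gamma$-approximation for closest fair clustering, they obtain ratio $\gamma+1.995$ for one representative while storing $O(\log m)$ inputs. For $k$ representatives they obtain ratio $1.0151\gamma+1.99951$ in $O(k^2n\,\mathrm{polylog}(mn))$ space. Their only space lower bound is the $\Omega(n\log n)$ bits needed to describe the answer.

These ratios reflect limits on both time and memory. Since the problem is APX-hard [BDDJ08], time alone forces a constant loss. Memory is a separate matter: one can always spend longer on a stored summary, but discarded information is gone. This suggests a question.

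> How much of the stream must be remembered to find a near-optimal fair consensus, and does the number of representatives change the price of accuracy?

We determine the answer up to logarithmic factors. The dependence on the accuracy changes exactly once, between $k=1$ and $k=2$.

### 1.1 Our Contribution

Throughout, $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $mn/\varepsilon$.

**$k$-Median Fair Consensus Clustering.** Our main result is a pair of matching bounds.

- For $2\le k\le 2^{cn}$ and $2^{-cn}\le\varepsilon\le c$, where $c>0$ is a constant, every one-pass $(1+\varepsilon)$-approximation needs $\Omega\big(kn/(\varepsilon^2\log^5(1/\varepsilon))\big)$ bits. This holds without a constraint, and under proportional fairness with any fixed color ratios (Theorem 4).
- For every constraint, $\widetilde O(kn/\varepsilon^2+\mathrm{poly}(k/\varepsilon))$ bits suffice (Theorem 2).

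To our knowledge, this is the first lower bound for streaming consensus clustering that grows with the accuracy. It also holds for $k$-median of binary strings under the Hamming distance. The upper bound saves a factor $\min\{\sqrt k,\varepsilon^{-2}\}$ in the leading term over the coreset bound of [CLSSS22]. Section 1.2 gives a fuller comparison.

**Fair Consensus Clustering.** One representative is strictly cheaper.

- For $k=1$, the space complexity is $\widetilde\Theta(\min\{n/\varepsilon,n^2\})$, even if the pairs of different inputs are interleaved (Theorem 1).

For example, at $\varepsilon=1/n$ one representative takes about $n^2$ bits, and two require about $n^3$.

These are results about space. They do not improve the approximation ratios achievable in polynomial time.

**Framework Overview.** For $k=1$ the objective depends only on the mean of the inputs. We recover the mean coarsely from one sketch and correct the error with another. The two errors multiply, so each needs to be only $\sqrt\varepsilon$.

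For $k\ge2$, late inputs can dictate how early inputs are divided among the representatives. We use this to make the optimum reveal the signs of a chosen Fourier coefficient of the early inputs. There are about $\varepsilon^{-2}$ coefficients, each with about $kn$ coordinates, and the algorithm must be ready for all of them.

The matching algorithm stores $\widetilde O(k/\varepsilon^2)$ inputs and projects every other input onto their current span. The projections have low dimension and are cheap to summarize.

### 1.2 Other Related Works

Azgor et al. [ACCDN26] give a $1.21$-approximation for unconstrained consensus clustering. They also show that $O(\varepsilon^{-2})$ sampled inputs lose only $\varepsilon$ in the ratio, which yields $\widetilde O(n/\varepsilon^2)$ space for $k=1$. For general graphs, preserving all cuts needs $\Omega(n/\varepsilon^2)$ bits [ACKQWZ16]. The known $\widetilde O(n/\varepsilon)$-bit cut sketches handle queries fixed in advance [ACKQWZ16, LNSW26].

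Our objective is a $k$-means objective on binary vectors. Merge-and-reduce with the coresets of [CLSSS22] therefore keeps $\widetilde O(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-2}\})$ points. See [CWZ23, WWXZ26] for streaming algorithms with fewer logarithmic factors. Zhu et al. [ZTHH24] prove that answering all Euclidean cost queries takes $\Omega(kd/\varepsilon^2)$ bits in high dimension $d$, and match this for constant $k$. Their bound does not cover algorithms that only output a solution. Our Theorem 3 matches it, up to logarithmic factors, for every $k$ once $d\ge\mathrm{poly}(k/\varepsilon)$.

The closest upper bound is due to El Ghazi et al. [EEHS26]. They state $\widetilde O(k\ell/\varepsilon^2+k^2/\varepsilon^4)$ space for Hamming $k-median on strings of length $\ell$; for clusterings, $\ell=\binom n2$. Their algorithm also retains $\widetilde O(k/\varepsilon^2)$ inputs. That count rests on a dimension-free Euclidean coreset bound quoted from [BFLR19], which we know only for centers in a finite metric. Our proof does not use it. Our lower bound shows that their leading term cannot be improved beyond logarithmic factors.

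## 2 Preliminaries

Let $|V|=n\ge2$ and $N=\binom n2$. We identify a clustering of $V$ with the vector in $\{0,1\}^N$ that indicates its co-clustered pairs. The number of pairwise disagreements is then
$$\mathrm{dist}(x,y)=\|x-y\|_1=\|x-y\|^2,$$
where $\|\cdot\|$ is the Euclidean norm. There are at most $n^n$ clusterings, and each can be stored in $O(n\log n)$ bits.

**Definition 2.1 (Fair Clustering).** A *constraint* is a nonempty family of clusterings, whose members are called *fair*. Algorithms access it through a membership test. Under *proportional fairness*, the points are colored and every cluster must have the same color proportions as $V$.

**Definition 2.2 ($k$-median Fair Consensus Clustering).** For inputs $x_1,\dots,x_m$ and a set $Z$ of clusterings, let
$$\mathrm{Obj}(Z)=\sum_{j=1}^m\min_{z\in Z}\mathrm{dist}(x_j,z).$$
Let $\mathrm{OPT}$ be its minimum over sets of at most $k$ fair clusterings. Such a set is a *$(1+\varepsilon)$-approximation* if $\mathrm{Obj}(Z)\le(1+\varepsilon)\mathrm{OPT}$.

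**Streaming Model.** As in [CCDN26], each stream item names a pair and an input, and says whether that input co-clusters the pair. In an *insertion-only stream*, the items of each input are consecutive, so the current input can be assembled in $O(n\log n)$ bits. In a *generalized insertion-only stream*, the order is arbitrary.

The parameters $n,m,k,\varepsilon$ are known in advance. Our lower bounds hold for insertion-only streams, success probability $2/3$, and free access to random bits.

We use three known results.

**Fact 2.3 ([CW09]).** Let $\alpha,\delta\in(0,1/2)$. For a suitable $D=O(\alpha^{-2}\log(1/\delta))$, let $S$ be a $D\times N$ matrix of $O(\log(1/\delta))$-wise independent uniform signs, scaled by $D^{-1/2}$. Each fixed $v$ satisfies $\|Sv\|^2=(1\pm\alpha)\|v\|^2$ with probability at least $1-\delta$.

By polarization, fixed vectors $u,v$ then satisfy $|\langle Su,Sv\rangle-\langle u,v\rangle|\le\alpha\|u\|\|v\|$ with probability at least $1-2\delta$.

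**Fact 2.4 (Streaming coresets [Che09, CWZ23]).** Given $m$ points of $\{-\Delta,\dots,\Delta\}^d$ in one pass, $\mathrm{poly}(k,d,1/\eta,\log(m\Delta))$ bits suffice to compute a weighted set with the following guarantee. With probability at least $2/3$, it preserves the $k$-means cost of every set of at most $k$ centers in $\mathbb R^d$ within $1\pm\eta$.

**Fact 2.5 (Lieb's inequality; [Tro12, Corollary 3.3]).** For a fixed symmetric matrix $Y$ and a random symmetric matrix $X$,
$$\mathbb E\operatorname{tr}e^{Y+X}\le\operatorname{tr}\exp(Y+\log\mathbb Ee^X).$$

## 3 Streaming 1-Median Fair Consensus Clustering

We first settle the case of one representative, which is the baseline for the later sections.

**Theorem 1.** *Let $k=1$ and $\varepsilon\in(0,1)$.*

1. *For every constraint, one pass over a generalized insertion-only stream and $O(\min\{1/\varepsilon,n\}\,n\log n\log(mn))$ bits suffice to find a $(1+\varepsilon)$-approximation with probability at least $1-n^{-n}$.*
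2. *If $4\mid n$ and $\varepsilon\le1/30$, then $\Omega(\min\{1/\varepsilon,n\}\,n)$ bits are necessary, both without a constraint and under $1{:}1$ proportional fairness.*

Part 2 is proved in the appendix. Part 1 combines Maurey's sampling argument [Pis81] with a random projection. Multiplying two square-root rates in this way is a familiar device for bounding entropy numbers [WSS00].

**Description of the algorithm.** Let $p=\frac1m\sum_jx_j$. If $\varepsilon<1/n$, store $p$ exactly, since it determines the objective. Otherwise, set $t=\lceil15/\varepsilon\rceil$ and draw two independent matrices from Fact 2.3:

- $S_1$, with $\alpha=1/3$ and $\delta=n^{-n(t+2)}$;
- $S_2$, with $\alpha=t^{-1/2}$ and $\delta=n^{-3n}$.

Maintain $S_1p$ and $S_2p$. After the stream:

1. Among all averages of $t$ clusterings, find $q$ minimizing $\|S_1(p-q)\|$.
2. Return a fair clustering $z$ minimizing
$$\Phi(z)=\|z-q\|^2-2\langle S_2(p-q),S_2(z-q)\rangle.$$

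*Proof of Theorem 1, part 1.* Put $\sigma^2=\frac1m\sum_j\|x_j-p\|^2$ and
$$f(z)=\mathrm{Obj}(\{z\})/m=\sigma^2+\|z-p\|^2.$$

The average of $t$ independent random inputs has expected squared distance $\sigma^2/t$ from $p$, so some average is at least this close. There are at most $n^{nt}$ averages. Except with probability $n^{-2n}$, the matrix $S_1$ preserves all their squared distances to $p$ within $1\pm1/3$. In that case $\|p-q\|^2\le2\sigma^2/t$.

The vector $q$ is independent of $S_2$. Except with probability $2n^{-2n}$, the inner-product guarantee therefore holds for $p-q$ and $z-q$, for every clustering $z$. With $\kappa=\sigma^2+\|p-q\|^2$, we have
$$f(z)=\kappa+\|z-q\|^2-2\langle p-q,z-q\rangle.$$
Hence
$$|\Phi(z)+\kappa-f(z)|\le\frac{2}{\sqrt t}\|p-q\|\|z-q\|\le\frac{2\sqrt2}{t}\,\sigma(\|z-p\|+\sigma)\le\frac5tf(z).$$
As $\kappa$ does not depend on $z$, the output has ratio at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.

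Both matrices have $O(tn\log n)$ rows. Each row needs one integer counter of $O(\log(mn))$ bits. The seeds take $O(tn\log^2n)$ bits, and both enumerations fit in the same space. ∎

## 4 Streaming $k$-Median Fair Consensus Clustering

We now give the upper bound for any number of representatives.

**Theorem 2.** *For every constraint, every $k$ and every $\varepsilon\in(0,1)$, one pass over an insertion-only stream and*
$$O\big(k\varepsilon^{-2}n\log n\log^4(mn)\big)+\mathrm{poly}(k,1/\varepsilon,\log(mn))$$
*bits suffice to find a $(1+\varepsilon)$-approximation with probability at least $1-1/m$.*

It follows from a statement about integer vectors. For $Z\subset\mathbb R^N$, write $\mathrm{cost}(Z)=\sum_j\min_{z\in Z}\|x_j-z\|^2$.

**Theorem 3.** *Let $x_1,\dots,x_m\in\{0,\dots,\Delta\}^N$ arrive one at a time, and let $L=\lceil C\log(2mN\Delta)\rceil$ for a large constant $C$. There is an algorithm that keeps $O(k\varepsilon^{-2}L^4)$ inputs and $\mathrm{poly}(k,1/\varepsilon,L)$ further bits. With probability at least $1-1/m$, it estimates $\mathrm{cost}(Z)$ within $1\pm\varepsilon$ for all sets $Z$ of at most $k$ centers simultaneously. It accesses inputs and centers only through inner products.*

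Offline, projection onto $O(k/\varepsilon^2)$ principal directions preserves $k$-means costs up to an additive constant [FSS13]. We build a suitable subspace online by residual sampling, in the spirit of [BLVZ19]. The difficulty is that each input is projected before the final subspace is known.

Let $\Psi$ be the least cost of at most $k$ centers chosen among the inputs. It is an integer. Replacing a center by a random member of its cluster at most doubles the cluster's cost in expectation. Thus
$$\Psi\le2\,\mathrm{cost}(Z)\qquad\text{whenever }|Z|\le k.\tag{1}$$

We keep a table of distinct inputs and their multiplicities until it exceeds $k$ entries. This handles $\Psi=0$ exactly, so assume $\Psi\ge1$.

**Description of the algorithm.** Let $\eta$ be a small constant multiple of $\varepsilon$, and let $K=\lceil37kL^3/\eta^2\rceil$. For each power of two $g\in[1,mN\Delta^2]$, run the following steps in parallel, with $\lambda=\eta^2g/(kL^3)$.

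- **Step 1A (Residual Sampling).** Let $H_{j-1}$ be the span of the inputs stored before $x_j$. Let $r_j$ be the component of $x_j$ orthogonal to it. Store $x_j$ with probability $\pi_j=\min\{1,\|r_j\|^2/\lambda\}$. Abandon the run if it stores more than $K$ inputs.
- **Step 1B (Projection).** Let $x'_j$ be the projection of $x_j$ onto the updated span $H_j$, and let $e_j=x_j-x'_j$. Add $\|e_j\|^2$ to a counter $E$.
- **Step 1C (Coreset Construction).** Express $x'_j$ in the Gram–Schmidt basis of the stored inputs, padded with zeros to length $K+1$. Pass it to $L$ independent copies of the algorithm in Fact 2.4. The basis is only ever extended, so earlier coordinates remain valid.

**Step 2 (Evaluation).** Use the surviving run with the smallest $g$. Represent each $z\in Z$ by the coordinates of its projection onto $H_m$, with its distance from $H_m$ as coordinate $K+1$. This preserves its distance to every $x'_j$. Return $E$ plus the median of the $L$ coreset costs.

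**Analyzing the space and the approximation factor.** In the next three lemmas, we let each run continue even if it would have been abandoned.

**Lemma 4.1.** *If $g\le\Psi<2g$, the run stores at most $K$ inputs with probability at least $1-e^{-L}$.*

*Proof.* Fix centers attaining $\Psi$. Let $z_j$ be the one nearest to $x_j$, and let $d_j=\|x_j-z_j\|^2$. Realize the sampling with independent uniform variables $\omega_j\in[0,1)$, storing $x_j$ when $\omega_j<\pi_j$.

A stored input with $\|r_j\|^2\le9d_j$ has $\omega_j<9d_j/\lambda$. The latter events are independent, and their expected number is at most $9\Psi/\lambda\le18kL^3/\eta^2$. By a Chernoff bound, at most $36kL^3/\eta^2$ of them occur, except with probability $e^{-L}$.

For any other stored input, $z_j$ is at distance more than $2\sqrt{d_j}$ from $H_{j-1}$, and at most $\sqrt{d_j}$ from $H_j$. Two such steps $j<j'$ with the same center therefore satisfy $d_{j'}<d_j/4$. The $d_j$ are integers in $[0,N\Delta^2]$, so each center accounts for at most $L$ such steps. Finally, $36kL^3/\eta^2+kL\le K$. ∎

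**Lemma 4.2.** *In each run, $\sum_je_je_j^\top\preceq L\lambda I$ with probability at least $1-Ne^{1-L/2}$.*

*Proof.* Let $u_j=r_j/\|r_j\|$, with $u_j=0$ if $r_j=0$. Let $\xi_j$ indicate that $x_j$ is stored. Put $\theta=1-1/e$ and $X_j=(\theta\pi_j-\xi_j)u_ju_j^\top$. Conditioned on the past,
$$\mathbb Ee^{X_j}=I+\big(e^{\theta\pi_j}(1-\theta\pi_j)-1\big)u_ju_j^\top\preceq I.$$
Repeated use of Fact 2.5 gives $\mathbb E\operatorname{tr}\exp(\sum_jX_j)\le N$. By Markov's inequality, $\sum_jX_j\preceq(L/2-1)I$ with the claimed probability.

The vectors $u_j$ with $\xi_j=1$ are orthonormal, so $\sum_j\xi_ju_ju_j^\top\preceq I$. Since $\theta>1/2$, we obtain $\sum_j\pi_ju_ju_j^\top\preceq LI$.

If $x_j$ is stored, then $e_j=0$. Otherwise $\pi_j<1$, and $e_je_j^\top=\lambda\pi_ju_ju_j^\top$. The lemma follows. ∎

**Lemma 4.3.** *Suppose that $g\le\Psi$, $\eta\le1/4$, and the conclusion of Lemma 4.2 holds. Let $\mathrm{cost}'$ denote the cost on $x'_1,\dots,x'_m$. Every set $Z$ of at most $k$ centers satisfies*
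$$E+\mathrm{cost}'(Z)=(1\pm4\eta)\,\mathrm{cost}(Z).$$

*Proof.* Fix any assignment $\varphi:[m]\to Z$. Let $c$ and $c'$ be its costs on the original and the projected inputs. Since $e_j\perp x'_j$,
$$c=c'+E-2\sum_j\langle e_j,\varphi(j)\rangle.$$

Fix $z\in Z$. Let $j_1<j_2<\cdots$ be the indices assigned to it, and let $c'_z$ be their contribution to $c'$. Let $\rho_a$ be the distance from $z$ to $H_{j_a}$. These distances are nonincreasing, and $\rho_a\le\|x'_{j_a}-z\|$. Hence $a\rho_a^2\le c'_z$.

Split the positions $a$ into at most $L$ blocks $[q,2q)$, with $q$ a power of two. In such a block, every $e_{j_a}$ is orthogonal to $H_{j_q}$. In the inner products we may therefore replace $z$ by its component orthogonal to $H_{j_q}$, which has norm $\rho_q$. Cauchy–Schwarz and Lemma 4.2 give
$$\sum_{q\le a<2q}|\langle e_{j_a},z\rangle|\le\sqrt q\,\sqrt{L\lambda}\,\rho_q\le\sqrt{L\lambda c'_z}.$$

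Summing over blocks and centers, and then using (1),
$$|c-c'-E|\le2\sqrt{kL^3\lambda c'}=2\eta\sqrt{gc'}\le\eta(g+c')\le2\eta c+\eta(c'+E).$$
Thus $c'+E=(1\pm4\eta)c$ for every $\varphi$. Minimizing over $\varphi$ proves the lemma. ∎

*Proof of Theorem 3.* There are at most $L$ runs, so $O(LK)$ inputs are stored. In each run, a majority of the coresets are correct except with probability $e^{-\Omega(L)}$. For large $C$, these events and those of Lemmas 4.1 and 4.2 all hold with probability at least $1-1/m$. The selected run then has $g\le\Psi$, and Lemma 4.3 gives relative error $O(\eta)$.

It remains to bound the precision. Each $\|r_j\|^2$ is a rational number computable from an integer Gram matrix in $\mathrm{poly}(K,L)$ bits. We compare it with $\omega_j\lambda$ by generating $\omega_j$ one bit at a time.

Round the coordinates of each $x'_j$ to a grid, with Euclidean error at most $\eta/\sqrt m$. Round each increment of $E$ with error at most $\eta/m$. This changes both $\sqrt{\mathrm{cost}'(Z)}$ and $E$ by at most $\eta$. Since $\mathrm{cost}(Z)\ge1/2$ by (1), the additional relative error is $O(\eta)$. The rounded coordinates have $O(L+\log K)$ bits, so Fact 2.4 uses $\mathrm{poly}(k,1/\varepsilon,L)$ bits. ∎

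*Proof of Theorem 2.* Apply Theorem 3 with $\Delta=1$ and accuracy $\varepsilon/3$, storing each retained clustering in $O(n\log n)$ bits. Enumerate the sets of at most $k$ fair clusterings, and return one with the smallest estimate. ∎

## 5 A Matching Lower Bound for $k\ge2$

This section shows that the leading term of Theorem 2 is necessary as soon as there are two representatives.

We say that a constraint *contains an $\ell$-cube* if the following exist:

- disjoint sets $V_1,\dots,V_\ell\subseteq V$;
- two partitions of each $V_u$, at a common distance $D>0$;
- a fixed partition of the remaining points;

such that all $2^\ell$ resulting clusterings are fair.

Without a constraint we may take $\ell=\lfloor n/2\rfloor$. Under proportional fairness, suppose that $V$ splits into fair clusters of size $s\ge2$. Pair these clusters, and in each pair either exchange two fixed points of the same color or do not. This gives $\ell=\lfloor n/(2s)\rfloor$, which is $\Omega(n)$ for fixed color ratios.

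**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Suppose that the constraint contains an $\ell$-cube, $2\le k\le2^{c\ell}$, and $2^{-c\ell}\le\varepsilon\le c$. Then every one-pass $(1+\varepsilon)$-approximation algorithm uses*
$$\Omega\!\left(\frac{k\ell}{\varepsilon^2\log^5(1/\varepsilon)}\right)$$
*bits on some stream of at most $k/\varepsilon^2$ clusterings.*

**Reduction to the cube.** Write $\mathcal C(x)$ for the clustering indexed by $x\in\{\pm1\}^\ell$. Then $\mathrm{dist}(\mathcal C(x),\mathcal C(x'))=\frac D2\|x-x'\|_1$.

Given any clustering $F$, consider the $D$ pairs on which the two partitions of $V_u$ differ. Define $y_u\in[-1,1]$ so that $F$ agrees with the $+1$ partition on a fraction $(1+y_u)/2$ of them. Counting only these pairs gives
$$\mathrm{dist}(F,\mathcal C(x))\ge\tfrac D2\|y-x\|_1\qquad\text{for all }x.$$

An algorithm for our problem thus yields at most $k$ centers in $[-1,1]^\ell$ whose $\ell_1$-cost is at most $1+\varepsilon$ times that of the best $k$ centers in $\{\pm1\}^\ell$. The same holds in every smaller dimension. For the rest of this section, distances and costs are measured in $\ell_1$.

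**Selecting a Fourier coefficient.** We use the classical expression of parity as an alternating sum of thresholds [HMPST93]. The Fourier structure of a low-dimensional cube was used to obtain $\varepsilon^{-2}$ lower bounds for subspace sketches in [LWW20].

Fix $d\ge2$ and let $b=8d+2$. Set $\mu_0=\mu_{d+1}=1$ and $\mu_1=\dots=\mu_d=2$. For $i,j\in\{0,1\}^d$, let $i\cdot j$ be their integer inner product.

**Lemma 5.1.** *There are vectors $a(i,t),w(j)\in\{\pm1\}^b$, for $i,j\in\{0,1\}^d$ and $0\le t\le d+1$, such that*
$$\langle a(i,t),w(j)\rangle=4(i\cdot j-t)+2.$$
*Moreover,*
$$\sum_{t\le i\cdot j}\mu_t(-1)^t=(-1)^{i\cdot j}=-\sum_{t>i\cdot j}\mu_t(-1)^t.$$

*Proof.* For each $u\in[d]$, put $\alpha=2i_u-1$ and $\beta=2j_u-1$. Give $a$ the coordinates $(1,\alpha,1,\alpha)$, and give $w$ the coordinates $(1,1,\beta,\beta)$. These contribute $(1+\alpha)(1+\beta)=4i_uj_u$.

On the remaining $4d+2$ coordinates, let $w$ be all ones and let $a$ have exactly $2d+2t$ negative entries. These contribute $2-4t$.

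The partial sums of $\mu_t(-1)^t$ alternate between $1$ and $-1$ up to $t=d$, and the full sum is zero. ∎

**Description of the instance.** For an integer $h$ chosen later, set
$$r=2^d,\quad R=bh,\quad A=(2d+2)r,\quad W=4A,\quad U=WR/2,\quad G=\lfloor k/2\rfloor.$$

A point has three parts: a *label* of length $4R$, an *address* of length $R$, and a *payload* of length $h$. Its label and address together form its *head*. Let $\bar a,\bar w$ denote $a,w$ repeated $h$ times.

Choose labels $\mathrm{id}_0,\dots,\mathrm{id}_G\in\{\pm1\}^{4R}$ at pairwise distance at least $2R$. A greedy choice and Hoeffding's inequality show that they exist whenever $G+1\le e^{R/2}$.

Alice holds independent uniform vectors $x_{g,i}\in\{\pm1\}^h$, for $g\in[G]$ and $i\in\{0,1\}^d$. Bob holds an independent uniform $j\in\{0,1\}^d$. They build the stream as follows.

1. For all $g,i,t$, Alice inserts $\mu_t$ copies of $(\mathrm{id}_g,\bar a(i,t),(-1)^tx_{g,i})$. This gives $A$ points in each *group* $g$. She then sends the algorithm's memory to Bob.
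2. For each $g\in[G]$ and each sign $\tau$, call $(\mathrm{id}_g,\tau\bar w(j))$ an *anchor*. At each anchor, Bob inserts $W$ points with payload $\mathbf1$ and $W$ points with payload $-\mathbf1$.
3. If $k$ is odd, Bob also inserts $2W$ copies of one fixed point with label $\mathrm{id}_0$. These form group $0$.

A solution is *canonical* if it consists of the centers $(\mathrm{id}_g,\tau\bar w(j),y_g^\tau)$, for some payloads $y_g^\tau\in[-1,1]^h$, together with the point of group $0$ when $k$ is odd. Define
$$S_g=\sum_i(-1)^{i\cdot j}x_{g,i}.$$

**Lemma 5.2.** *In a canonical solution, each point costs at most $R$ and each group costs at most $U$. The total cost is*
$$B-\sum_{g=1}^G\langle S_g,y_g^+-y_g^-\rangle,$$
*where $B\le GU$ does not depend on the centers' payloads.*

*Proof.* For $x\in\{\pm1\}^h$ and $y\in[-1,1]^h$, we have $\|x-y\|_1=h-\langle x,y\rangle$. Bob's points use the center at their own anchor, so they cost exactly $4Wh$ in each group $g\ge1$. Group $0$ costs nothing.

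For one of Alice's points, let $\tau$ be the sign of $\langle a(i,t),w(j)\rangle$. This inner product has absolute value at least $2$. The point is therefore within $h(b-2)+2h=R$ of its group's center of sign $\tau$, and farther than $R$ from every other center.

So the point uses the positive center exactly when $t\le i\cdot j$. By Lemma 5.1, Alice's payloads sum to $S_g$ at that center and to $-S_g$ at the negative one. This gives the formula.

Each group costs at most $4Wh+AR\le U$, because $b\ge16$. Taking all center payloads to be zero shows that $B\le GU$. ∎

**Lemma 5.3.** *From $j$ and any set $Y$ of at most $k$ fractional centers, Bob can compute a canonical solution that costs no more than $Y$.*

*Proof.* A center *belongs* to group $g$ if its label is at distance less than $R$ from $\mathrm{id}_g$. It belongs to at most one group, and is at distance at least $R$ from all points of any group to which it does not belong.

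Give each group a quota of two centers, except that group $0$ has quota one. The quotas sum to $k$. Bob uses zero payloads except in Case 3 below. Group $0$ has canonical cost zero, so it matters only in Case 1.

**Case 1: groups below or above their quota.** A group below its quota costs at least $2WR=4U$ under $Y$. This is immediate for group $0$. For another group, match Bob's points at opposite anchors into $2W$ pairs. Either a point of the pair uses a center outside the group, or both use the same center. The anchors are $2R$ apart, so in both cases the pair costs at least $R$.

There are at most twice as many groups above quota as below it. Together, the groups in this case therefore cost at least $U$ times their number. This is at least their canonical cost.

For each remaining group $g\ge1$, let $\delta_\tau$ be the least distance from anchor $\tau$ to the head of one of the group's two centers.

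**Case 2: some $\delta_\tau\ge R/4$.** The $2W$ points at that anchor already cost at least $WR/2=U$.

**Case 3: both $\delta_\tau<R/4$.** The two anchors have distinct nearest centers. Each of Bob's points uses the center nearest its anchor, since that center is within $R/4+2h<R$ and all others are at distance at least $R$.

Bob moves the two heads to their anchors and keeps the payloads. His points save exactly $2W(\delta_++\delta_-)$. Each of Alice's points that used one of these centers loses at most $\delta_++\delta_-$. Her other points in the group paid at least $R$, and now pay at most $R$. Since $A\le2W$, the group's cost does not increase. ∎

*Proof of Theorem 4.* Let $d$ be the largest integer with $540\,\varepsilon d^22^{d/2}\le1$, and let $h=\lfloor\ell/(54d)\rfloor$. For small enough $c$, we have
$$d\ge2,\qquad d=\Theta(\log(1/\varepsilon)),\qquad r=\Omega(\varepsilon^{-2}d^{-4}),\qquad h\ge2500.$$
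The dimension is $5R+h\le54dh\le\ell$. The labels exist because $R\ge\ell/14$. The stream has at most $(17G+8)A\le k/\varepsilon^2$ points.

Put $M=Gh$ and $S=(S_g)_g\in\mathbb R^M$. Bob applies Lemma 5.3 to the algorithm's output and forms
$$z=\big((y_g^+-y_g^-)/2\big)_g\in[-1,1]^M.$$
We bound $\mathbb E\langle S,z\rangle$ from both sides.

*A good solution correlates with $S$.* The payloads $y_g^\pm=\pm\operatorname{sign}(S_g)$, with ties broken arbitrarily, give a binary solution of cost $B-2\|S\|_1$. Also $U=2AR\le54d^2rh$. Whenever the algorithm succeeds, we therefore have
$$\langle S,z\rangle\ge\|S\|_1-\varepsilon GU/2\ge\|S\|_1-M\sqrt r/20.$$
When it fails, we still have $\langle S,z\rangle\ge-\|S\|_1$.

Let $T=\|S\|_1$. For every $j$, the coordinates of $S$ are independent sums of $r$ uniform signs. Each has second moment $r$ and fourth moment at most $3r^2$. Hölder's inequality gives $\mathbb ET\ge M\sqrt{r/3}$, and independence gives $\operatorname{Var}T\le Mr$.

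The failure probability is at most $1/3$, so $\mathbb E[T\mathbf1_{\rm fail}]\le\mathbb ET/3+\sqrt{Mr}$. Using $M\ge2500$,
$$\mathbb E\langle S,z\rangle\ge\frac{\mathbb ET}{3}-2\sqrt{Mr}-\frac{M\sqrt r}{20}\ge\frac{M\sqrt r}{10}.\tag{2}$$

*A short message does not.* Suppose the memory has $s$ bits. Let $\hat x_{g,i}$ be the expectation of $x_{g,i}$ given Alice's message and all the algorithm's random bits.

A sign with mean $v$ has entropy at most $1-v^2/2$ bits. Alice's signs are independent, and her message reveals at most $s$ bits about them. Subadditivity of entropy gives
$$\sum_{g,i}\mathbb E\|\hat x_{g,i}\|^2\le2s.$$

Let $\hat S_g=\sum_i(-1)^{i\cdot j}\hat x_{g,i}$. The index $j$ is independent of Alice's input and of the random bits. Orthogonality of the characters $j\mapsto(-1)^{i\cdot j}$ therefore gives $\mathbb E\|\hat S\|^2\le2s$. The vector $z$ is determined by the message, the random bits and $j$. Hence
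$$\mathbb E\langle S,z\rangle=\mathbb E\langle\hat S,z\rangle\le\sqrt{2sM}.\tag{3}$$

Combining (2) and (3) yields $s\ge Mr/200=\Omega(k\ell\,\varepsilon^{-2}d^{-5})$. ∎

## 6 Conclusion and Future Work

For large $n$, near-optimal fair consensus takes $\widetilde\Theta(n/\varepsilon)$ bits with one representative and $\widetilde\Theta(kn/\varepsilon^2)$ bits with more. The extra factor $1/\varepsilon$ pays for not knowing how the inputs will eventually be divided among the representatives.

Three questions remain open. Can the additive $\mathrm{poly}(k/\varepsilon)$ term in Theorem 2 be removed? Does a second pass help when $k\ge2$? Finally, can the best polynomial-time ratio for $k=1$ be matched within $\varepsilon$, in polynomial time and $\widetilde O(n/\varepsilon)$ space?

## A Missing Details from Section 3

*Proof of Theorem 1, part 2.* Let $\nu=n/4$ and $r=\min\{\nu,\lfloor1/(30\varepsilon)\rfloor\}$. For $a\in\mathbb Z_\nu$, take red points $u_a,u'_a$ and blue points $v_a,v'_a$. For $i\in[r]$, define the blocks
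$$Q_{i,a}=\{u_a,u'_a,v_{a+i},v'_{a+i}\}.$$
Each block can be split into two red–blue pairs in two ways.

Alice holds independent uniform bits $x_{i,a}$. Her $i$-th input splits each block $Q_{i,a}$ according to $x_{i,a}$. Bob holds a uniform $j\in[r]$. He appends the all-zero and all-one splittings of the blocks $Q_{j,a}$, and $r$ copies of the clustering into these blocks. Thus $m=2r+2$.

Let $w_e$ count the inputs that co-cluster the pair $e$. Every clustering $F$ satisfies
$$\mathrm{Obj}(\{F\})=\sum_ew_e+\sum_{e\text{ co-clustered in }F}(m-2w_e).$$
The coefficient $m-2w_e$ is:

- $-2$ for the pairs of Alice's $j$-th input;
- $0$ for the other red–blue pairs inside Bob's blocks;
- at least $2$ for every other pair.

Alice's $j$-th input is therefore optimal, and it is fair. Also $\mathrm{OPT}\le\sum_ew_e\le12\nu r$.

Each of Bob's blocks contributes at least $-4$ to the second sum, with equality in the optimum. A block contributes zero if three or four of its points share a cluster. Hence a block with a negative contribution contains at least one of Alice's pairs and no other co-clustered pair. Such a block reveals $x_{j,a}$.

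In a $(1+\varepsilon)$-approximation, at most $\varepsilon\,\mathrm{OPT}/4\le\nu/10$ blocks have a nonnegative contribution. Bob thus guesses $x_{j,a}$, for uniform $(j,a)$, with probability at least $\frac23\cdot\frac9{10}=0.6$. By Fano's inequality and subadditivity of entropy, the memory has at least $(1-H_2(0.6))\,r\nu$ bits, where $H_2$ is the binary entropy function. This is $\Omega(\min\{1/\varepsilon,n\}\,n)$. ∎
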